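\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

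\title[Convex cuts and reflection groups]{Null-controllability of the heat equation under convex cuts and reflection groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By the reflection principle of Egidi and Seelmann, null-controllability of a mirror symmetric heat-like system passes to each half of its domain. We prove a version without symmetry. It requires that, uniformly along the cut, the part is locally convex and is linked to the control set through a region with Lipschitz diffusion matrix, and that the cost on the whole domain grows at most exponentially in a power of $1/T$. Elsewhere the boundary is arbitrary and the coefficients are merely measurable. We also extend the principle, with no regularity assumption and no loss in the cost, to systems invariant under any discrete reflection group. Our main tool is a Carleman estimate on nonsmooth convex sets with Dirichlet or Neumann conditions. As an application, the whole-space bound for the cost of controlling the heat equation from a thick set holds on every convex cone, with a constant depending on dimension and aperture. This includes sectors of every angle up to $\pi$.
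\end{abstract}

\maketitle

\section{Introduction and main result}\label{sec:intro}

Fix an open set $\tilde\Omega\subset\RR^d$, a real potential $V\in L^\infty(\tilde\Omega)$, and a measurable field $A$ of real symmetric matrices on $\tilde\Omega$ with $\theta_1\le A\le\theta_2$, where $0<\theta_1\le1\le\theta_2$. Fix also a boundary condition: either $\cV(O)=H_0^1(O)$ for all open sets $O$ (Dirichlet), or $\cV(O)=H^1(O)$ for all of them (Neumann). For open $\Omega\subset\tilde\Omega$, let $H_\Omega$ be the self-adjoint operator in $L^2(\Omega)$ associated with the form
\[
 \fh_\Omega[f,g]=\int_\Omega A\nabla f\cdot\nabla\bar g+Vf\bar g,\qquad f,g\in\cV(\Omega).
\]
We write $\EE_\Omega(\lambda)$ for its spectral projection onto $(-\infty,\lambda]$, and $\|\cdot\|_E$ for the norm of $L^2(E)$.

Given a measurable control set $\omega\subset\Omega$, the system
\begin{equation}\label{eq:system}
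 \partial_tu+H_\Omega u=\chi_\omega v\quad\text{on }(0,T),\qquad u(0)=u_0,
\end{equation}
is \emph{null-controllable in time $T$} if each $u_0\in L^2(\Omega)$ is steered to $u(T)=0$ by some $v\in L^2((0,T)\times\omega)$. The \emph{control cost} $C_T$ is the least constant for which this can always be done with $\|v\|\le C_T\|u_0\|$; it is infinite if the system is not null-controllable. By duality \cite[Theorem~2.44]{Cor07}, $C_T$ is the best constant in
\begin{equation}\label{eq:obs}
 \|u(T)\|_\Omega\le C_T\|u\|_{(0,T)\times\omega},\qquad u(t)=\ee^{-tH_\Omega}u_0 .
\end{equation}
The cost of the corresponding system on $\tilde\Omega$ with a control set $\tilde\omega$ is denoted by $\tilde C_T$.

Egidi and Seelmann \cite[Theorem~1.1]{ES22} proved that $C_T\le\tilde C_T$ if $\tilde\Omega$, $A$, $V$, and $\tilde\omega$ are symmetric in a hyperplane and $\Omega$ and $\omega$ are the parts on one side of it. Starting from the results for $\RR^d$ and cubes in \cite{EV18,WWZZ19,NTTV20}, they obtained cost bounds on half-spaces, orthants, sectors of angle $\pi/2^n$, and certain triangles and prisms. Sectors of angle $\pi/n$ and equilateral triangles were added in \cite{ES21}. All these domains tile space by reflections.

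Without symmetry, the Dirichlet Laplacian has been treated on bounded Lipschitz domains that are locally star-shaped, which include bounded convex domains \cite{AEWZ14}. That argument uses the sign of a boundary term in a Rellich identity, and this sign is lost under Neumann conditions. Both boundary conditions and Lipschitz coefficients are covered in \cite{BM23} for compact $W^{2,\infty}$ boundaries. For noncompact spaces without boundary see \cite{LBM24,DLR26}.

In this paper we ask which cuts, other than a single mirror, preserve null-controllability. By the \emph{cut} we mean the new part of the boundary,
\[
 \Gamma:=\tilde\Omega\cap\partial\Omega .
\]
We replace the global symmetry of the system by the following condition on the points of $\Gamma$.

\begin{defin}\label{def:regular}
Let $r,R,\ell>0$, $\gamma\in(0,1]$, and $N\in\NN_0$. A point $x\in\overline\Omega$ is \emph{regular} with these parameters if there are balls $B(y_i,2r)\subset\Omega$, $0\le i\le N$, with $|y_i-y_{i-1}|\le r$, such that
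\begin{enumerate}
 \item[(i)] $\Omega\cap B(x,R)$ is convex and contains $B(y_0,2r)$;
 \item[(ii)] $A$ is $\ell$-Lipschitz on $\Omega\cap B(x,R)$ and on each $B(y_i,2r)$;
 \item[(iii)] $|\omega\cap B(y_N,r)|\ge\gamma|B(y_N,r)|$.
\end{enumerate}
\end{defin}

Thus the cut may be curved and may have a dense set of edges and corners. Nothing is required of $\partial\tilde\Omega$ or of the regularity of $A$ outside the sets in (ii).

We also allow many mirrors. Let $W$ be a discrete group of isometries of $\RR^d$, finite or infinite, that is generated by reflections in affine hyperplanes. A \emph{chamber} is a component of the complement of all its mirrors. We call $(\tilde\Omega,A,V)$ \emph{invariant} if $w\tilde\Omega=\tilde\Omega$, $V\circ w=V$, and $A\circ w=w'Aw'^{\top}$ for all $w\in W$, where $w'$ is the linear part of $w$. Our main result is the following.

\begin{thm}\label{thm:main}
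\textup{(a)} Let $\Omega\subset\tilde\Omega$ be open, let $\omega=\tilde\omega\cap\Omega$, and suppose that all points of $\Gamma$ are regular with the same parameters. There are $K\ge1$ and $q\in(0,1)$, depending only on these parameters and on $d,\theta_1,\theta_2,\|V\|_\infty$, such that
\begin{equation}\label{eq:main}
 \ln C_T\le\sum_{j=0}^\infty q^j\Bigl(\frac K{t_j}+\ln(1+\tilde C_{t_j})\Bigr)
\end{equation}
for all $T\in(0,1]$ and all $t_j>0$ with $\sum_jt_j\le T/2$.

In particular, if $\tilde C_t\le\exp(\tilde Kt^{-\sigma})$ for $0<t\le1$, with $\tilde K\ge0$ and $\sigma\ge1$, then \eqref{eq:system} is null-controllable in every time and
\[
 C_T\le\exp\bigl(K_\sigma(1+\tilde K)T^{-\sigma}\bigr),\qquad 0<T\le1,
\]
where $K_\sigma$ depends only on $K$, $q$, and $\sigma$.

\textup{(b)} Let $(\tilde\Omega,A,V)$ be invariant under a discrete reflection group $W$ with chamber $\cC$, and let $\tilde\omega\subset\tilde\Omega$ be any measurable set. For $\Omega=\tilde\Omega\cap\cC$ and $\omega=\Omega\cap\bigcup_{w\in W}w\tilde\omega$ one has $C_T\le\tilde C_T$ for all $T>0$. If $W$ is finite and each point of $\Omega$ is mapped into $\tilde\omega$ by at most $m\geq1$ elements of $W$, then $C_T\le(m/|W|)^{1/2}\tilde C_T$.
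\end{thm}

The theorem of \cite{ES22} is the case $|W|=m=2$ of part~(b). This part is elementary. Related transfer results are known for waves on finite tilings \cite{Lai18} and for amenable coverings of finite graphs \cite{MSST26}.

Part~(a) is the substantial one. Unlike (b), it uses the cost on $\tilde\Omega$ at arbitrarily small times, and we do not know whether a single time would suffice. Some loss in the cost is unavoidable, see Remark~\ref{rmk:loss}. The proof rests on a Carleman estimate that holds up to the boundary of an arbitrary convex set. For Neumann conditions we have not found such an estimate in the literature. It is proved by compactness, so our constants are uniform but not explicit.

Section~\ref{sec:appl} contains applications to convex domains. In Section~\ref{sec:abstract} we compare two abstract systems that are intertwined up to an error. The Carleman estimate occupies Section~\ref{sec:carleman}, and Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. Appendix~\ref{sec:app} supplies the form of the classical interior Carleman estimate that we need.

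\section{Applications}\label{sec:appl}

If $\Omega$ itself is convex, the estimate used near the cut can be applied at every point, and no information about a larger system is needed.

\subsection{Null-controllability on convex domains}

\begin{prop}[Heat-like equation on convex domains]\label{prop:convex}
Let $\Omega$ be convex, bounded or not, and let $A$ be $\ell$-Lipschitz on $\Omega$. Suppose that for each $x\in\Omega$ the set $\Omega\cap B(x,R)$ contains a ball $B(y,2r)$ with $|\omega\cap B(y,r)|\ge\gamma|B(y,r)|$. Then, for both boundary conditions and all $\lambda\ge0$, $f\in\Ran\EE_\Omega(\lambda)$, and $T>0$,
\[
 \|f\|_\Omega\le K\ee^{K\sqrt\lambda}\|f\|_\omega,\qquad
 C_T\le\frac K{\sqrt T}\exp\Bigl(\frac KT+T\|V_-\|_\infty\Bigr),
\]
where $K$ depends only on $d,\theta_1,\theta_2,\ell,\|V\|_\infty,r,R,\gamma$. If $A=I$ and $V=0$, then $\|f\|_\Omega\le(2/\gamma)^{K(1+r\sqrt\lambda)}\|f\|_\omega$ and
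\begin{equation}\label{eq:cost}
 C_T\le\frac1{\sqrt T}\Bigl(\frac2\gamma\Bigr)^K\exp\Bigl(\frac{Kr^2\ln^2(2/\gamma)}T\Bigr),
\end{equation}
with $K$ depending only on $d$ and $R/r$.
\end{prop}

\begin{proof}
By \eqref{eq:obs}, we may add $\|V_-\|_\infty$ to $V$ at the price of a factor $\ee^{T\|V_-\|_\infty}$ in the cost. So let $V\ge0$. All points of $\Omega$ are regular with $N=0$. After scaling to $r=1$, Proposition~\ref{prop:local} with $\Sigma=\Omega$ gives $\|f\|_\Omega\le(C\ee^{C\sqrt\lambda})^{1/\alpha}\|f\|_\omega$, and hence both spectral inequalities.

By \cite[Theorem~2.8]{NTTV20}, a spectral inequality with constant $d_0\ee^{d_1\sqrt\lambda}$, $d_0\ge2$, for a nonnegative operator implies $C_T\le T^{-1/2}d_0^{\,C}\exp(Cd_1^2/T)$ with a universal $C$. This gives the cost bounds.
\end{proof}

On a bounded convex domain, every $\omega$ of positive measure satisfies the hypothesis for some $r,R,\gamma$. Thus the Neumann heat equation on any bounded convex domain is null-controllable from any such set, with cost at most $\ee^{C/T}$ for $T\le1$. For the Dirichlet Laplacian this is contained in \cite{AEWZ14}.

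\subsection{Null-controllability from thick sets}

A measurable set $S\subset\RR^d$ is \emph{$(\gamma,a)$-thick} if it fills at least the fraction $\gamma$ of each translate of $[0,a_1]\times\dots\times[0,a_d]$. In this subsection $S$ is such a set, $\omega=\Omega\cap S$, $A=I$, and $V=0$.

\begin{prop}[Heat equation on cones and convex bodies]\label{prop:cones}
Let $\Omega$ be convex and $r=2\|a\|_1$. The bound \eqref{eq:cost} holds for both boundary conditions
\begin{enumerate}
 \item[(a)] with $K=K(d,\vartheta)$, if $\Omega$ contains an infinite circular cone of half-aperture $\vartheta\in(0,\pi/2]$;
 \item[(b)] with $K=K(d,M)$, if $\Omega$ has inradius $\varrho\ge2r$ and diameter at most $M\varrho$.
\end{enumerate}
\end{prop}

\begin{proof}
Tile $\RR^d$ by translates of the box. Those meeting $B(y,r/2)$ lie in $B(y,r)$, so $S$ fills at least the fraction $2^{-d}\gamma$ of every ball of radius $r$.

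In case (a), $\Omega$ contains the translate of the cone with vertex at any $x\in\Omega$, and Proposition~\ref{prop:convex} applies with $R=2r(1+1/\sin\vartheta)$. In case (b), contract an inscribed ball towards $x$ by the factor $2r/\varrho$ and take $R=2r(1+M)$.
\end{proof}

This covers sectors of every angle in $(0,\pi]$, and triangles and convex polytopes of every shape. The bound has the same form as the one for $\RR^d$ in \cite{NTTV20}. It was suggested in \cite{ES22} that domain-independent bounds of this kind may be caused by flatness of the boundary. Proposition~\ref{prop:cones} shows that flatness is not needed.

\begin{rmk}\label{rmk:loss}
Without symmetry, $C_T$ cannot be bounded in terms of the system on $\tilde\Omega$ alone. Let $\tilde\Omega=\RR^2$ and $\tilde\omega=\RR\times([1,2]+2\ZZ)$. Let $\Omega=\{0<x_2<x_1\tan\vartheta\}$, $\vartheta<\pi/4$, with Neumann conditions. The normalized multiple $u_0$ of $(1-|x|)_+$ has energy $6$, so $\|u(T)\|_\Omega\ge\ee^{-6T}$ by Jensen's inequality. Its support has distance at least $D=\cot\vartheta-1$ from $\omega$, so $\|u(t)\|_\omega\le\ee^{-D^2/(4t)}$ by the Davies--Gaffney estimate. Hence $C_T\ge T^{-1/2}\ee^{-6T+D^2/(4T)}$, which is unbounded as $\vartheta\to0$.
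\end{rmk}

\section{Abstract result}\label{sec:abstract}

The abstract theorem in \cite{ES22} assumes an exact intertwining relation. We need a Hilbert space version with an error term.

Let $H,\tilde H\ge-a$, $a\ge0$, be self-adjoint operators in Hilbert spaces $\cH,\tilde\cH$, with closed forms $\fh,\tilde\fh$ on $\cV,\tilde\cV$. Let $\tilde B$ be a contraction on $\tilde\cH$ such that
\[
 \|\ee^{-T\tilde H}g\|\le\tilde C_T\|\tilde B\ee^{-t\tilde H}g\|_{L^2(0,T;\tilde\cH)}\qquad\text{for all }g\in\tilde\cH.
\]

\begin{lemma}\label{lem:abstract}
Let $J\colon\cH\to\tilde\cH$ be bounded with $J\cV\subset\tilde\cV$ and $J^*\tilde\cV\subset\cV$. Suppose that
\[
 |\tilde\fh[Jf,g]-\fh[f,J^*g]|\le\fn(f)\bigl(\tilde\fh[g,g]+(1+a)\|g\|^2\bigr)^{1/2},\qquad f\in\cV,\ g\in\tilde\cV,
\]
with a continuous seminorm $\fn$ on $\cV$. Then every $u(t)=\ee^{-tH}u_0$ satisfies
\[
 \|Ju(T)\|\le\tilde C_T\|\tilde BJu\|_{L^2(0,T;\tilde\cH)}+\ee^{(1+a)T}(1+\sqrt T\tilde C_T)\|\fn(u)\|_{L^2(0,T)} .
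\]
\end{lemma}

\begin{proof}
The function $g(t)=Ju(t)-\ee^{-t\tilde H}Ju_0$ vanishes at $0$ and lies in $\tilde\cV$ for $t>0$. Moreover,
\[
 \re\langle g',g\rangle=\re\bigl(\tilde\fh[Ju,g]-\fh[u,J^*g]\bigr)-\tilde\fh[g,g]\le\tfrac14\fn(u)^2+(1+a)\|g\|^2 .
\]
Gronwall's lemma gives $\|g(t)\|\le\ee^{(1+a)T}\|\fn(u)\|_{L^2(0,T)}$ on $[0,T]$. Now insert $\ee^{-t\tilde H}Ju_0=Ju-g$ into the assumed inequality for $\tilde H$.
\end{proof}

\section{A Carleman estimate on convex sets}\label{sec:carleman}

In this section $G\ne\RR^n$ is a nonempty convex open subset of $\RR^n$. We put
\[
 \rho=1+\dist(\cdot,\RR^n\setminus G),\qquad |v|_1=(|v|^2+|\nabla v|^2)^{1/2},\qquad\|\cdot\|=\|\cdot\|_G,
\]
and $B_s=B(0,s)$. A function is \emph{supported in} a set if it vanishes almost everywhere outside that set.

\subsection{Statements}

We consider \emph{data} $(A,\xi,z)$ consisting of a real symmetric matrix field $A$, a real vector field $\xi$, and a number $z\in\CC$, such that
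\begin{equation}\label{eq:data}
 \kappa\le A\le1/\kappa,\qquad|\xi|\le1/\kappa,\qquad|z|\le1/\kappa
\end{equation}
for some $\kappa>0$. Set
\[
 p[v,\varphi]=\int_GA(\nabla v-\xi v)\cdot(\nabla\bar\varphi+\xi\bar\varphi)-zv\bar\varphi,
\]
and let $\|Pv\|_*$ be the supremum of $|p[v,\varphi]|$ over all $\varphi\in\cV(G)$ with $\|\varphi\|_{H^1}\le1$. For $\xi=\nabla\phi$, this is the weak form of $P=\ee^\phi(-\nabla\cdot A\nabla-z)\ee^{-\phi}$, including the boundary condition.

Testing with $v$ and with $\rho^{-2}v$ gives, for $v\in\cV(G)$,
\begin{equation}\label{eq:cacc}
 \|v\|_{H^1}\le C(\|v\|+\|Pv\|_*),\qquad\bigl\||v|_1/\rho\bigr\|\le C(\|v/\rho\|+\|Pv\|_*).
\end{equation}
For a bounded real Lipschitz function $\chi$, the product rule gives
\begin{equation}\label{eq:comm}
 |p[\chi v,\varphi]-p[v,\chi\varphi]|\le C\int_G|\nabla\chi|\,|v|_1|\varphi|_1 .
\end{equation}
Here $C=C(\kappa)$.

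Let $O\subset\RR^n$ be open and $Q$ bounded. We call $u$ a \emph{solution of $-\nabla\cdot A\nabla u+Qu=0$ in $O$} if $\chi u\in\cV(G)$ for all $\chi\in C_c^\infty(O)$, and $\int_GA\nabla u\cdot\nabla\bar\varphi+Qu\bar\varphi=0$ for all $\varphi\in\cV(G)$ supported in a compact subset of $O$. If $\xi=\nabla\phi$, the support of $\chi$ lies in $O$, and $\chi\ee^\phi u\in\cV(G)$, then \eqref{eq:comm} yields
\begin{equation}\label{eq:cut}
 \|P(\chi\ee^\phi u)\|_*\le C\bigl\||\nabla\chi|\ee^\phi|u|_1\bigr\|+\|(Q+z)\chi\ee^\phi u\| .
\end{equation}

A \emph{$\kappa$-model} is a set $G$ together with constant data satisfying \eqref{eq:data} and $G+B(A\xi,\kappa)\subset G$.

\begin{prop}[Linear weights]\label{prop:model}
There is $C=C(n,\kappa)$ such that, for all $\kappa$-models and all $v\in\cV(G)$,
\begin{equation}\label{eq:model}
 \|v/\rho\|\le C\|Pv\|_* .
\end{equation}
\end{prop}

Now let $F\subset\RR^n$ be compact, $z\in\CC$, and $\Phi\in C_c^\infty(\RR^n)$ real. Assume H\"ormander's condition: at all points of $F$ and for all $\zeta\in\RR^n$,
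\begin{equation}\label{eq:H}
 (\zeta+\ii\nabla\Phi)^2=z\quad\Longrightarrow\quad\Phi''(\zeta,\zeta)+\Phi''(\nabla\Phi,\nabla\Phi)>0 .
\end{equation}
The square is the bilinear one. Since the relevant $\zeta$ are bounded, \eqref{eq:H} persists near $F$ and under small $C^2$ perturbations of $\Phi$.

\begin{prop}[Carleman estimate]\label{prop:carleman}
Assume \eqref{eq:H}, and let $c_1,c_2>0$. There are $\eps,h_0,C>0$, independent of $G$, with the following property. Let $0<h\le h_0$, let $A$ be symmetric with $\|A-I\|_{W^{1,\infty}(\RR^n)}\le\eps$, and suppose that
\begin{equation}\label{eq:T}
 B\bigl(x+c_1A(x)\nabla\Phi(x),c_2\bigr)\subset hG\qquad\text{for all }x\in F\cap hG .
\end{equation}
Then, for the data $(A(h\,\cdot),(\nabla\Phi)(h\,\cdot),z)$ and all $v\in\cV(G)$ supported in $h^{-1}F$,
\[
 h^{1/2}\|v\|_{H^1}\le C\|Pv\|_* .
\]
\end{prop}

The two propositions are proved together by induction on $n$. The reason this works is that a convex set looks like a cylinder near most of its boundary points. No boundary integral will appear.

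\subsection{Localization and limits}

We start from the interior estimate
\begin{equation}\label{eq:int}
 \|v/\rho\|+\beta\|v\|\le C_0\|Pv\|_*\quad\text{for $v\in\cV(G)$ supported in }E\cap\{\rho\ge3\}.
\end{equation}

\begin{lemma}\label{lem:int}
Estimate \eqref{eq:int} holds with a uniform constant
\begin{enumerate}
 \item[(a)] for $\kappa$-models, with $E=\RR^n$ and $\beta=0$;
 \item[(b)] in the setting of Proposition~\ref{prop:carleman}, for small $\eps$ and $h$, with $E=h^{-1}F$ and $\beta=h^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $v$ by zero. Multiplying test functions by $\min\{1,(\rho-3/2)_+\}$ shows that $\|Pv\|_{H^{-1}(\RR^n)}\le2\|Pv\|_*$. Put $b=A\xi$ and $X=2b\cdot\nabla-\ii\im z$. We have
\[
 \|Xv\|+\beta\|v\|\le C\|Pv\|_{H^{-1}(\RR^n)} .
\]
In case (b) this is Lemma~\ref{lem:app}. In case (a) it follows from Plancherel's theorem, since $P$ is elliptic and the symbol of $X$ is $\ii$ times the imaginary part of the symbol of $P$.

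The function $\rho$ is concave on $G$. In case (b), \eqref{eq:T} gives $\rho(x+c_1b/h)\ge c_2/h$ on $G\cap E$, so that $b\cdot\nabla\rho\ge(c_2-h\rho)/c_1$ almost everywhere there. In case (a), $\rho(x+jb)\ge j\kappa$ for $j\in\NN$, so that $b\cdot\nabla\rho\ge\kappa$. Integration by parts gives
\[
 \int(b\cdot\nabla\rho)\frac{|v|^2}{\rho^2}=\int\frac{\re(\bar vXv)+(\nabla\cdot b)|v|^2}\rho .
\]
Hence $\|v/\rho\|\le C(\|Xv\|+h\|v\|)$, where $h=0$ in case (a). This proves the claim.
\end{proof}

The next lemma is a localization of IMS type. The weight $1/\rho$ allows us to absorb the errors caused by logarithmic cutoffs.

\begin{lemma}\label{lem:loc}
Assume \eqref{eq:data} and \eqref{eq:int}, with $0\le\beta\le1$. There are $R_0$ and $C$, depending only on $n,\kappa,C_0$, with the following property. Call $x\in\partial G$ \emph{bad} if some $v\in\cV(G)$ supported in $E\cap B(x,R_0)$ satisfies $\|v/\rho\|>C_0\|Pv\|_*$, and let $Z$ be the set of bad points. Then all $v\in\cV(G)$ supported in $E$ satisfy
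\[
 \|v/\rho\|+\beta\|v\|\le C\bigl(\|Pv\|_*+\|v\|_{G\cap(Z+B_{R_0})}\bigr).
\]
\end{lemma}

\begin{proof}
Let $0<\eta<1$, $R_1=3\ee^{\pi/(2\eta)}$, and $\vartheta=\min\{\pi/2,\eta\ln_+(\rho/3)\}$. By dilating a periodic partition of unity, choose $\psi_j\in C_c^\infty(\RR^n)$, $j\ge1$, with
\[
 \sum\psi_j^2=1,\qquad\sum|\nabla\psi_j|^2\le\eta^2/R_1^2,
\]
and with supports of diameter at most $R_2=R_2(n,\eta)$. Put $\chi_0=\sin\vartheta$, $\chi_j=\psi_j\cos\vartheta$, and $R_0=R_1+R_2$. Then
\[
 \sum_{j\ge0}\chi_j^2=1,\qquad\sum_{j\ge0}|\nabla\chi_j|^2\le2\eta^2/\rho^2 .
\]
The function $\chi_0v$ is supported in $\{\rho\ge3\}$. Every other $\chi_jv$ is supported in a ball $B(x_j,R_0)$ with $x_j\in\partial G$.

Choose $\varphi_j\in\cV(G)$ with $p[\chi_jv,\varphi_j]=\|\varphi_j\|_{H^1}^2=\|P(\chi_jv)\|_*^2$. For finite sums, the pointwise Cauchy--Schwarz inequality gives $\|\sum\chi_j\varphi_j\|_{H^1}^2\le C\sum\|\varphi_j\|_{H^1}^2$. Summing \eqref{eq:comm} and using \eqref{eq:cacc}, we obtain
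\begin{equation}\label{eq:ims}
 \sum_j\|P(\chi_jv)\|_*^2\le C\bigl(\|Pv\|_*^2+\eta^2\|v/\rho\|^2\bigr),
\end{equation}
with $C$ independent of $\eta$. By \eqref{eq:int} and the definition of $Z$,
\[
 \|v/\rho\|^2=\sum_j\|\chi_jv/\rho\|^2\le C_0^2\sum_j\|P(\chi_jv)\|_*^2+\|v\|^2_{G\cap(Z+B_{R_0})} .
\]
Fixing $\eta$ with $CC_0^2\eta^2\le1/2$ proves the bound for $\|v/\rho\|$. Finally, $\beta\|v\|\le C_0\|P(\chi_0v)\|_*+R_1\|v/\rho\|$, and we use \eqref{eq:ims} once more.
\end{proof}

Consider convex open sets $G_j$ with $0\in\partial G_j$, each containing a ball of a fixed radius with centre in a fixed bounded set. By Blaschke's selection theorem, a subsequence converges locally in the Hausdorff sense to a nonempty convex open set $G$ with $0\in\partial G$. Compact subsets of $G$ eventually lie in $G_j$, the characteristic functions converge almost everywhere, and $\rho_j\to\rho$ locally uniformly. If, in addition, data satisfying \eqref{eq:data} converge locally uniformly to constant data, we call $G$ with these data a \emph{limit}. Every sequence of $\kappa$-models with $0\in\partial G_j$ has a subsequence with a limit, and this limit is a $\kappa$-model.

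\begin{lemma}\label{lem:limit}
Consider a limit as above, and let $v_j\in\cV(G_j)$ satisfy $\|v_j/\rho_j\|=1$ and $\limsup\|P_jv_j\|_*\le a<\infty$. Then a subsequence of the $v_j$, extended by zero, converges in $L^2_{\rm loc}(\RR^n)$ to a function $v$ such that $|v|_1/\rho\in L^2(G)$, $\chi v\in\cV(G)$ for all $\chi\in C_c^\infty(\RR^n)$, and
\[
 |p[v,\varphi]|\le a\|\varphi\|_{H^1}\quad\text{for all $\varphi\in\cV(G)$ with bounded support.}
\]
In particular, if $0$ is a bad point of every $G_j$, with fixed $C_0$ and $R_0$, then the limit does not satisfy \eqref{eq:model} with constant $C_0/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:cacc}, the norms of $|v_j|_1/\rho_j$ are bounded. Hence a subsequence converges weakly in $H^1$ and strongly in $L^2$ locally in $G$. For large fixed $s$, the convex sets $G_j\cap B_s$ satisfy a uniform cone condition. By Sobolev's inequality, the $v_j$ are therefore bounded in $L^t(B_s)$ for some $t>2$, which gives convergence in $L^2(B_s)$.

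Lower semicontinuity gives $|v|_1/\rho\in L^2(G)$. In the Dirichlet case, $\chi v$ lies in $H^1(\RR^n)$ and vanishes outside the convex set $G$, so $\chi v\in H_0^1(G)$.

Take $\varphi\in C_c^\infty(G)$ in the Dirichlet case and $\varphi\in C_c^\infty(\RR^n)$ in the Neumann case. Then $p_j[v_j,\varphi]\to p[v,\varphi]$ and $\|\varphi\|_{H^1(G_j)}\to\|\varphi\|_{H^1(G)}$. The bound on $p[v,\varphi]$ follows by density.

If $0$ is bad for every $j$, we can take the $v_j$ supported in $B_{R_0}$ and $a=1/C_0$. Then $v\in\cV(G)$, $\|v/\rho\|=1$, and $\|Pv\|_*\le1/C_0$.
\end{proof}

The recession cone $\cK=\{\eta\colon G+\eta\subset G\}$ is closed and convex. It contains every limit $\eta$ of directions $x_j/|x_j|$ with $x_j\in\overline G$ and $|x_j|\to\infty$. We shall use the following fact:
\begin{equation}\label{eq:line}
 \begin{gathered}
 \text{if $x_j\in\partial G$, $|x_j|\to\infty$, and $\tau_j\ge1$,}\\
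 \text{then every limit of $\tau_j(G-x_j)$ contains a line.}
 \end{gathered}
\end{equation}
Indeed, fix $x_0\in G$. The closures of these sets contain the ray $[0,\infty)\eta$ and the segment from $0$ to $\tau_j(x_0-x_j)$. So the closure of the limit contains $\RR\eta$, and the limit is invariant in the direction $\eta$.

\begin{lemma}\label{lem:implication}
\textup{(a)} Proposition~\ref{prop:model} in dimension $n$ implies Proposition~\ref{prop:carleman} in dimension $n$.

\textup{(b)} Suppose that Proposition~\ref{prop:model} is known in dimension $n$ for the models containing a line. Then Proposition~\ref{prop:carleman} holds if $0\notin F$ and $h_0$ is allowed to depend on $G$.
\end{lemma}

\begin{proof}
Fix $\kappa\le c_2/c_1$ such that the data satisfy \eqref{eq:data} for all $\eps\le1/2$. Let $C_0$ be at least the constant of Lemma~\ref{lem:int}\,(b) and at least twice the constant in the assumed estimate \eqref{eq:model}. By Lemma~\ref{lem:loc} and \eqref{eq:cacc}, it suffices to show that $Z=\emptyset$ for small $h$.

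Otherwise there are $h_j\to0$, $A_j$, $G_j$, and bad points $x_j$, where $G_j=G$ in case (b). There are points $x_j'\in G_j\cap h_j^{-1}F$ with $|x_j'-x_j|<R_0$. Translate by $-x_j$. Along a subsequence, the data converge locally uniformly to constants $(A_*,\xi_*,z)$, and $b_j=(A_j\nabla\Phi)(h_jx_j')\to A_*\xi_*$.

Put $s_j=h_j/c_1$. By \eqref{eq:T} and convexity,
\[
 B\bigl((1-s_j)y+s_j(x_j'-x_j)+b_j,\kappa\bigr)\subset G_j-x_j\qquad\text{for all }y\in\overline{G_j}-x_j .
\]
Hence a subsequence has a limit, and this limit is a $\kappa$-model. In case (b) we have $|x_j|\to\infty$, so it contains a line by \eqref{eq:line}. In both cases Lemma~\ref{lem:limit} gives a contradiction.
\end{proof}

\subsection{The induction}

Step~2 below is in the spirit of limit operators and concentration-compactness. Step~3 adapts the decay arguments of Combes and Thomas \cite{CT73} and of Froese and Herbst \cite{FH82}.

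\begin{proof}[Proof of Propositions~\ref{prop:model} and~\ref{prop:carleman}]
By Lemma~\ref{lem:implication}\,(a), it suffices to prove Proposition~\ref{prop:model}. If $n\ge2$, assume that it holds in dimension $n-1$. After a linear change of variables, which only alters $\kappa$ and the constant, we may take $A=I$.

\emph{Step 1: models containing a line.}
For $n=1$ there are none. Otherwise, rotate so that $G=\RR\times G'$ and $\xi=(\xi_1,\xi')$. Choose $g\in\cV(G)$ with $p[v,\cdot]=\langle g,\cdot\rangle_{H^1}$, so that $\|g\|_{H^1}=\|Pv\|_*$. Take the Fourier transform in $x_1$. For almost every $k\in\RR$ and all $\psi\in\cV(G')$,
\[
 p_k[\hat v(k),\psi]=\langle\hat g(k),\psi\rangle_{H^1(G')}+k^2\langle\hat g(k),\psi\rangle_{L^2(G')},
\]
where $p_k$ belongs to the model on $G'$ with data $(I,\xi',z-(k+\ii\xi_1)^2)$.

For $|k|\ge k_0(\kappa)$ we have $\re p_k[\psi,\psi]\ge\frac12(\|\psi\|_{H^1}^2+k^2\|\psi\|_{G'}^2)$. For $|k|\le k_0$ the induction hypothesis applies uniformly. In both cases
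\[
 \|\hat v(k)/\rho\|_{G'}^2\le C\bigl(\|\hat g(k)\|_{H^1(G')}^2+k^2\|\hat g(k)\|_{G'}^2\bigr).
\]
Integrating in $k$ proves \eqref{eq:model} for these models, with a constant $C_1(n,\kappa)$. In particular, Lemma~\ref{lem:implication}\,(b) is now available.

\emph{Step 2: reduction to a uniqueness statement.}
We use Lemma~\ref{lem:loc} with $E=\RR^n$ and $C_0\ge2C_1$, as Lemma~\ref{lem:int}\,(a) permits. We claim that there is $M$ such that, in every $\kappa$-model, $Z$ is covered by at most $M$ balls of radius $M$ centred in $Z$.

If not, then for every $M$ some model has $M$ bad points $x_1,\dots,x_M$ at mutual distances at least $M$. Given $j$, divide the unit sphere into finitely many pieces of diameter at most $1/j$. Colour each pair $k<l$ by the piece containing the direction of $x_l-x_k$. For large $M$, Ramsey's theorem yields a monochromatic triple. So we find models $G_j$ with bad points $y_j^-,y_j,y_j^+$ such that $|y_j^\pm-y_j|\to\infty$ and the directions of $y_j-y_j^-$ and $y_j^+-y_j$ differ by at most $1/j$. Any limit of $G_j-y_j$ then contains a line. This contradicts Lemma~\ref{lem:limit} and Step~1, and proves the claim.

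Suppose now that Proposition~\ref{prop:model} fails. Then there are $\kappa$-models and functions with $\|v_j/\rho_j\|=1$ and $\|P_jv_j\|_*\to0$. By Lemma~\ref{lem:loc} and the claim, the $L^2$ norm of $v_j$ on some ball of radius $M+R_0$ centred on $\partial G_j$ is bounded below. Move this centre to $0$ and apply Lemma~\ref{lem:limit} with $a=0$. We obtain a model with $0\in\partial G$ and a function $v\ne0$ such that $|v|_1/\rho\in L^2(G)$ and $u=\ee^{-\xi\cdot x}v$ is a solution of $-\Delta u-zu=0$ in $O=\RR^n$. We show that this is impossible.

Note that $\rho\le1+|x|$. Let $\chi\in C_c^\infty(\RR^n)$ equal $1$ near $0$. By \eqref{eq:comm}, $\|P(\chi(\cdot/s)v)\|_*\to0$ as $s\to\infty$. If $G$ contains a line, Step~1 therefore gives $v=0$. So $G$ contains no line, and $\cK\cap(-\cK)=\{0\}$.

The dual cone $\cK^*$ then has nonempty interior. This interior meets that of $\cK$, since a separating vector $y\neq0$ would satisfy both $y\in\cK^*$ and $y\cdot\cK^*\le0$. Hence we can fix $\nu\in\operatorname{int}\cK$ with $\nu\cdot x\ge2|x|$ on $\cK$. It follows that
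\begin{equation}\label{eq:nu}
 \nu\cdot x\ge\tfrac32|x|\qquad\text{for all $x\in G$ with $|x|$ large.}
\end{equation}

\emph{Step 3: $u$ decays faster than every exponential.}
Put $\mu=|\im\sqrt z|$, so that $2\mu^2=|z|-\re z$. We first show that $|\xi|>\mu$.

Suppose that $|\xi|\le\mu$. We have $\xi\in\operatorname{int}\cK$ and $-\xi\notin\cK$. So there is $\mu'\in(0,\mu)$ larger than the maximum of $-\xi\cdot\eta$ over unit vectors $\eta\in\cK$. Then $g=\ee^{-\mu'|x|}u$ belongs to $\cV(G)$. Normalize $\|g\|=1$. By \eqref{eq:cut}, $p[g,g]=0$ for the vector field $-\mu'x/|x|$. Taking real and imaginary parts gives
\[
 \re z=\|\nabla g\|^2-\mu'^2,\qquad|\im z|\le2\mu'\|\nabla g\| .
\]
Hence $|z|-\re z\le2\mu'^2$, a contradiction.

Choose $\eps_0>0$ such that the closed ball of radius $\eps_0(1+|\nu|)$ around $\xi$ lies in $\{\eta\in\operatorname{int}\cK\colon|\eta|>\mu\}$. This set is preserved by adding nonnegative multiples of $\nu$. Therefore it contains the gradient of
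\[
 \Psi_t(x)=(\xi+t\nu)\cdot x+\eps_0|x|
\]
for all $x\ne0$ and $t\ge-\eps_0$. These weights satisfy \eqref{eq:H} away from $0$. Indeed, $\Psi_t''(x)$ is nonnegative with kernel $\RR x$. If $(\zeta+\ii\nabla\Psi_t)^2=z$ and both $\zeta$ and $\nabla\Psi_t$ belonged to $\RR x$, we would have $|\nabla\Psi_t|=\mu$.

Let $t_*$ be the supremum of all $t$ with $\ee^{\Psi_t}|u|_1\in L^2(G)$. By \eqref{eq:nu}, $t_*\ge-\eps_0$ and every $t<t_*$ has this property. Suppose that $t_*<\infty$. Let $F=\{1\le\nu\cdot x\le7,\ |x|\le7\}$, and near $F$ put
\[
 \Phi(x)=\Psi_{t_*}(x)+\delta\bigl(2-(\nu\cdot x-4)^2\bigr).
\]
For small $\delta>0$, \eqref{eq:H} holds and $\nabla\Phi(F)$ is a compact subset of $\operatorname{int}\cK$. The latter gives \eqref{eq:T} for all $h$, with $c_1=1$ and a fixed $c_2$.

Let $\chi\in C_c^\infty(1,7)$ equal $1$ on $[2,6]$, and let $\phi(x)=\Phi(hx)/h$. By \eqref{eq:nu}, for small $h$ the function $v_h=\chi(h\nu\cdot x)\ee^\phi u$ is supported in $h^{-1}F$. Where $\chi'(h\nu\cdot x)\ne0$ in $G$, we have
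\[
 \phi\le\Psi_{t_*}-2\delta/h\le\Psi_{t_*-\delta/4}.
\]
So \eqref{eq:cut} shows that $\|Pv_h\|_*$ is bounded uniformly in $h$. On $G_h=G\cap\{3\le h\nu\cdot x\le5\}$ we have $\phi\ge\Psi_{t_*+\delta/10}+\delta/(2h)$. Lemma~\ref{lem:implication}\,(b) now yields
\[
 \bigl\|\ee^{\Psi_{t_*+\delta/10}}|u|_1\bigr\|_{G_h}\le Ch^{-1/2}\ee^{-\delta/(2h)}
\]
for small $h$. The sets $G_h$ with $h=(3/5)^j$, $j\ge j_0$, cover $G$ up to a bounded set. Summing over them contradicts the definition of $t_*$. Thus $\ee^{\tau\nu\cdot x}|u|_1\in L^2(G)$ for all $\tau>0$.

\emph{Step 4: $u$ vanishes.}
The sets $\tau G$, $\tau\ge1$, with data $(I,\nu,z/\tau^2)$ are $\kappa'$-models for a common $\kappa'$. Apply Lemma~\ref{lem:loc} to them with $C_0\ge2C_1(n,\kappa')$ and $E=\{|x|\ge\tau L\}$. A bad point has the form $\tau x$ with $x\in\partial G$ and $|x|\ge L-R_0$. By \eqref{eq:line}, Lemma~\ref{lem:limit}, and Step~1, we can therefore fix $L$ so large that there are no bad points for any $\tau\ge1$.

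Let $\chi$ be smooth, with $\chi=0$ on $B_L$ and $\chi=1$ outside $B_{L+1}$. By Step~3, the function $\ee^{\nu\cdot x}(\chi u)(x/\tau)$ belongs to $\cV(\tau G)$. Lemma~\ref{lem:loc} and \eqref{eq:cut} give, after scaling back,
\[
 \|\ee^{\tau\nu\cdot x}\chi u/\rho\|\le C\tau\ee^{\tau|\nu|(L+1)}\qquad\text{for all }\tau\ge1 .
\]
Hence $u=0$ on the nonempty open set $G\cap\{\nu\cdot x>|\nu|(L+1)\}$. Since $u$ is real analytic in $G$, it vanishes identically. This contradicts $v\neq0$.
\end{proof}

\begin{lemma}[Three balls]\label{lem:three}
For $n\geq2$ and $L\ge1$ there are $\eps,\alpha\in(0,1)$ and $C>0$ with the following property. Let $G\supset B_1$, $\|A-I\|_{W^{1,\infty}(B_{4L})}\le\eps$, and $|Q|\le1$. Then every solution of $-\nabla\cdot A\nabla u+Qu=0$ in $B_{4L}$ satisfies
\[
 \|u\|_{G\cap B_L}\le C\|u\|_{B_{1/2}}^\alpha\|u\|_{G\cap B_{4L}}^{1-\alpha}.
\]
\end{lemma}

\begin{proof}
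Extend $A$ to $\RR^n$ by composing it with the nearest point projection onto $\overline{B_{4L}}$. Take $z=0$, $F=\{1/8\le|x|\le3L\}$, and $\Phi=1/|x|$ near $F$. If $(\zeta+\ii\nabla\Phi)^2=0$, then $\zeta\perp x$ and $|\zeta|=|\nabla\Phi|$. The expression in \eqref{eq:H} then equals $|\zeta|^2/|x|^3>0$.

Let $c_1=8^{-3}$. For $x\in F\cap G$ we have $x+c_1\nabla\Phi(x)=(1-s)x$ with $(24L)^{-3}\le s\le1$, and $B((1-s)x,s)\subset G$ by convexity. So, for small $\eps$, the set $h^{-1}G$ satisfies \eqref{eq:T} with $c_2=(24L)^{-3}/2$.

Let $\chi$ be a smooth function supported in $F$ and equal to $1$ for $1/4\le|x|\le2L$. Apply Proposition~\ref{prop:carleman} to $(\chi\ee^{\Phi/h}u)(h\,\cdot)$ and use \eqref{eq:cut}. The potential becomes $h^2Q$ and is absorbed for small $h$. We get $\|\chi\ee^{\Phi/h}u\|\le C\||\nabla\chi|\ee^{\Phi/h}|u|_1\|$. By Caccioppoli's inequality,
\[
 \|u\|_{G\cap B_L}\le C\bigl(\ee^{8/h}\|u\|_{B_{1/2}}+\ee^{-1/(2Lh)}\|u\|_{G\cap B_{4L}}\bigr).
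\]
After enlarging $C$, this holds for all $h>0$. Optimizing in $h$ proves the claim.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

We first prove a spectral inequality near a set of regular points. The additional variable goes back to \cite{LR95}. The use of \cite{LM18} for measurable sets follows \cite{BM23}, and the removal of the potential by a positive multiplier follows \cite{LBM24}.

\begin{prop}\label{prop:local}
Let $V\ge0$, and let $\Sigma\subset\overline\Omega$ consist of regular points with common parameters. Put $D_s=\{x\in\Omega\colon\dist(x,\Sigma)<s\}$. There are $\delta,C>0$ and $\alpha\in(0,1)$, depending only on the quantities listed in Theorem~\ref{thm:main}\,(a), such that
\begin{equation}\label{eq:local}
 \|f\|_{D_{3\delta}}\le C\ee^{C\sqrt\lambda}\|f\|_\omega^\alpha\|f\|_\Omega^{1-\alpha},\qquad\lambda\ge0,\ f\in\Ran\EE_\Omega(\lambda).
\end{equation}
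If $A=I$, $V=0$, $r=1$, and $N=0$, one can take $C=C(d,R)$ and $1/\alpha\le C\ln(2/\gamma)$.
\end{prop}

\begin{proof}
We may assume that $f$ is real and, by scaling, that $r=1$. The values of $C$ and $\alpha$ may change from line to line. The function
\[
 U(\cdot,s)=H_\Omega^{-1/2}\sinh(sH_\Omega^{1/2})f,
\]
defined by functional calculus, is smooth in $s$ with values in $\cV(\Omega)$. It solves $-\nabla\cdot\cA\nabla U+VU=0$ in $\Omega\times\RR$ with the given boundary condition, where $\cA=A\oplus1$. Moreover, $U(\cdot,0)=0$, $\partial_sU(\cdot,0)=f$, and
\begin{equation}\label{eq:growth}
 \|U\|_{H^2(-2,2;L^2(\Omega))}\le C\ee^{C\sqrt\lambda}\|f\|_\Omega .
\end{equation}
Fix $x\in\Sigma$ with points $y_0,\dots,y_N=:y$ as in Definition~\ref{def:regular}. Let $M_x$ be the $L^2$ norm of $U$ on $(\Omega\cap B(x,R+N))\times(-2,2)$.

\emph{Step 1: from $y$ to $x$.}
Let $L=(R+1)(\theta_2/\theta_1)^{1/2}$, and let $t=1/k$ with $k\in\NN$, $k\ge4L$. The set $G=(\Omega\cap B(x,R))\times\RR$ is convex. It contains the balls $B(Y_j,t)$, where
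\[
 Y_j=(x+jt(y_0-x),0),\qquad1\le j\le k.
\]
Since $|y_0-x|\le R-2$, the function $U$ is a solution in $B(Y_j,1)$ in the sense of Section~\ref{sec:carleman}. Extend $\cA|_G$ by nearest point projection, and substitute $Y=Y_j+t\theta_2^{-1/2}\cA(Y_j)^{1/2}Y'$. For a large $k$ depending only on the listed quantities, Lemma~\ref{lem:three} applies and gives
\[
 \|U\|_{G\cap B(Y_j,(R+1)t)}\le C\|U\|_{B(Y_j,t)}^\alpha M_x^{1-\alpha}.
\]
The ball on the left contains $B(Y_{j-1},t)$, where $Y_0=(x,0)$. The same argument works along each segment $[y_{i-1},y_i]$, with the convex set $B(y_i,2)\times\RR$. After $k(N+1)$ steps,
\begin{equation}\label{eq:chain}
 \|U\|_{(\Omega\times\RR)\cap B((x,0),t)}\le C\|U\|_{B((y,0),1)}^\alpha M_x^{1-\alpha}.
\end{equation}

\emph{Step 2: from $\omega$ to $y$.}
We use the following case of \cite[Theorem~5.1]{LM18}. Let $g$ solve a divergence form equation in $B_{3/2}\subset\RR^{d+1}$ with a symmetric, elliptic, Lipschitz matrix and no lower order terms. Let $E\subset B_{5/4}$ be a subset of a hyperplane with $d$-dimensional measure at least $m_0>0$. Then
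\[
 \sup_{B_1}|\nabla g|\le C\bigl(\sup_E|\nabla g|\bigr)^\alpha\bigl(\sup_{B_{3/2}}|\nabla g|\bigr)^{1-\alpha},
\]
where $C$ and $\alpha$ depend only on $d$, $m_0$, and the ellipticity and Lipschitz constants.

Since $V\ge0$, there is a positive solution $\psi$ of $-\nabla\cdot A\nabla\psi+V\psi=0$ in $B(y,2)$ with $\psi(y)=1$. By Harnack's inequality and interior gradient estimates, $\psi$, $1/\psi$, and $|\nabla\psi|$ are at most $C$ on $B(y,7/4)$. The function $g=U/\psi$ solves $\nabla\cdot(\psi^2\cA\nabla g)=0$ and satisfies $|\nabla g|\le CM_x$ on $B((y,0),3/2)$. For $s=0$ we have $g=0$ and $|\nabla g|=|f|/\psi$. Hence, for $E\subset B(y,5/4)$ with $|E|\ge m_0$,
\begin{equation}\label{eq:LM}
 \|U\|_{B((y,0),1)}\le C\bigl(\sup_E|f|\bigr)^\alpha M_x^{1-\alpha}.
\end{equation}
By Chebyshev's inequality, there is $E\subset\omega\cap B(y,1)$ with $|E|\ge\gamma|B(y,1)|/2$ and $\sup_E|f|\le C(d)\gamma^{-1/2}\|f\|_{\omega\cap B(y,1)}$. Therefore
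\begin{equation}\label{eq:ball}
 \|U\|_{B((y,0),1)}\le C\|f\|_{\omega\cap B(y,1)}^\alpha M_x^{1-\alpha}.
\end{equation}

\emph{Step 3: summation.}
Let $3\delta=t/4$ and $I_t=(-t/2,t/2)$, and let $x$ run through a maximal $t/4$-separated subset of $\Sigma$. The balls $B((x,0),t)$ cover $D_{3\delta}\times I_t$, and the balls $B(x,R+N)$ have bounded overlap. So \eqref{eq:chain}, \eqref{eq:ball}, H\"older's inequality, and \eqref{eq:growth} give
\[
 \|U\|_{D_{3\delta}\times I_t}\le C\ee^{C\sqrt\lambda}\|f\|_\omega^\alpha\|f\|_\Omega^{1-\alpha}.
\]
Hilbert space valued functions satisfy $\|g'(0)\|\le C\|g\|_{L^2(I_t)}^{1/4}\|g\|_{H^2(I_t)}^{3/4}$. Applying this to $U$, with values in $L^2(D_{3\delta})$, proves \eqref{eq:local}.

\emph{Step 4: the Laplacian.}
Only the constants in \eqref{eq:ball} depend on $\gamma$. To track them we use \cite[Lemma~1]{Kov01}: if $g$ is holomorphic and bounded by $M$ in the disc of radius $5$, $g(0)\ne0$, and $E'\subset[0,1]$ has positive measure, then
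\[
 |g(0)|\le(C/|E'|)^{C\ln(M/|g(0)|)}\sup_{E'}|g|
\]
with a universal $C$.

Now $U$ is harmonic. So there is $r_0(d)\le1/8$ such that $f$ extends holomorphically to the complex $10r_0$-neighbourhood of $B(y,5/4)$, with bound $M=C(d)M_x$. Let $E$ be the set chosen before \eqref{eq:ball}. Some closed ball $B'\subset B(y,5/4)$ of radius $r_0$ satisfies $|E\cap B'|\ge c(d)\gamma$. Let $M'=\max_{B'}|f|$ be attained at $x'$. By polar coordinates, a segment of length $2r_0$ starting at $x'$ meets $E$ in a set of length at least $c'(d)\gamma$.

If $M'>0$, the cited lemma on this segment gives $M'\le(M/M')^b\sup_E|f|$ with $b=C(d)\ln(2/\gamma)$. In any case,
\[
 M'\le\bigl(\sup_E|f|\bigr)^{1/(1+b)}M^{b/(1+b)}.
\]
Insert this into \eqref{eq:LM}, applied to $B'$ in place of $E$. Since $\gamma^{-1/(1+b)}$ is bounded, \eqref{eq:ball} holds with $C=C(d)$ and $1/\alpha\le C\ln(2/\gamma)$. Steps~1 and~3 change $\alpha$ by a factor depending only on $d$ and $R$.
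\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(a)]
Adding $\|V\|_\infty$ to $V$ changes all costs in times at most $1$ by bounded factors, which can be absorbed in $K$. So let $V\ge0$, and use Proposition~\ref{prop:local} with $\Sigma=\Gamma$.

Put $\chi=\min\{1,(\dist(\cdot,\Gamma)/\delta-1)_+\}$, and let $Jf$ be the extension of $\chi f$ by zero to $\tilde\Omega$. Then $J^*g=(\chi g)|_\Omega$. Since $\chi$ vanishes near $\Gamma$, $J$ maps $\cV(\Omega)$ into $\cV(\tilde\Omega)$. The adjoint is bounded from $H^1(\tilde\Omega)$ to $H^1(\Omega)$ and maps $C_c^\infty(\tilde\Omega)$ to functions with compact support in $\Omega$. Thus it maps $\cV(\tilde\Omega)$ into $\cV(\Omega)$. Furthermore,
\[
 \fh_{\tilde\Omega}[Jf,g]-\fh_\Omega[f,J^*g]=\int_\Omega A\nabla\chi\cdot(f\nabla\bar g-\bar g\nabla f).
\]
Hence Lemma~\ref{lem:abstract} applies with $\tilde B=\chi_{\tilde\omega}$ and $\fn(f)=C\|f\|_{H^1(D_{2\delta})}$.

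Let $0<t\le1/2$ with $\tilde C_t<\infty$, and let $u(s)=\ee^{-sH_\Omega}u_0$ with $\|u_0\|_\Omega=1$. Take any $\eps\in(0,1]$ with $\|u\|_{(0,2t)\times\omega}\le\eps$. For $s\in[t,2t]$ we have $\|H_\Omega u(s)\|_\Omega\le1/t$, and so
\[
 \|u(s)\|_\omega^2\le\frac{\eps^2}t+2\int_t^{2t}\|u\|_\omega\|u'\|_\Omega\le\frac{3\eps}t .
\]
Define $\lambda$ by $\ee^{-\lambda t}=\sqrt\eps$. Then $f=\EE_\Omega(\lambda)u(s)$ satisfies $\|u(s)-f\|_\Omega\le\sqrt\eps$. From \eqref{eq:local} and $C\sqrt\lambda\le\alpha\lambda t/2+C^2/(2\alpha t)$ we obtain
\[
 \|u(s)\|_{D_{3\delta}}\le Ct^{-1/2}\ee^{C\sqrt\lambda}\eps^{\alpha/2}\le\ee^{C'/t}\eps^{\alpha/4}.
\]
Test $H_\Omega u(s)$ with $\eta^2u(s)$, where $\eta$ is a Lipschitz cutoff equal to $1$ on $D_{2\delta}$ and supported in $D_{3\delta}$. This gives
\[
 \|u(s)\|_{H^1(D_{2\delta})}^2\le Ct^{-1}\|u(s)\|_{D_{3\delta}}.
\]
Now apply Lemma~\ref{lem:abstract} on the interval $[t,2t]$, and use $\|u(2t)\|_\Omega\le\|Ju(2t)\|_{\tilde\Omega}+\|u(2t)\|_{D_{2\delta}}$. We get $\|u(2t)\|_\Omega\le\ee^{K/t}(1+\tilde C_t)\eps^{\alpha/8}$. With $q=1-\alpha/8$, homogeneity yields, for every $u_0$,
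\begin{equation}\label{eq:step}
 \|u(2t)\|_\Omega\le\ee^{K/t}(1+\tilde C_t)\,\|u\|_{(0,2t)\times\omega}^{1-q}\|u(0)\|_\Omega^q .
\end{equation}

We finish with a telescoping argument of the kind used in \cite{Mil10,AEWZ14}. We may assume that all $\tilde C_{t_j}$ are finite. Let $s_0=T$ and $s_{j+1}=s_j-2t_j$, so that $s_j\ge0$. Take any $a>\|u\|_{(0,T)\times\omega}$ and put $b_j=\|u(s_j)\|_\Omega/a$. By \eqref{eq:step} on $[s_{j+1},s_j]$,
\[
 b_j\le\ee^{K/t_j}(1+\tilde C_{t_j})\,b_{j+1}^q .
\]
The sequence $(b_j)$ is bounded, so iteration gives $b_0\le\prod_j\bigl(\ee^{K/t_j}(1+\tilde C_{t_j})\bigr)^{q^j}$. In view of \eqref{eq:obs}, this is \eqref{eq:main}.

For the last assertion, choose $\tau\in(0,1)$ with $\tau^\sigma>q$ and take $t_j=(1-\tau)\tau^jT/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(b)]
We use standard facts from \cite[Ch.~V, \S3]{Bou68}. The mirrors are locally finite, $W$ acts simply transitively on the chambers, and each orbit meets $\overline\cC$ exactly once. The translations in $W$ form a lattice $\Lambda$ of finite index and of some rank $k\ge0$.

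Choose linear forms $l_1,\dots,l_k$ dual to a basis of $\Lambda$. For $j\in\NN$ let $\psi_j(s)=j^{-1/2}\cos(\pi s/(2j))$ for $|s|\le j$, and $\psi_j(s)=0$ otherwise. The functions $\eta_j=[W:\Lambda]^{-1/2}\prod_i\psi_j\circ l_i$ satisfy
\begin{equation}\label{eq:folner}
 \sum_{w\in W}\eta_j(wx)^2=1,\qquad\sum_{w\in W}|\nabla\eta_j(wx)|^2\le C/j^2 .
\end{equation}
Let $\epsilon(w)=\det w'$ in the Dirichlet case and $\epsilon(w)=1$ in the Neumann case. Extend $f\in L^2(\Omega)$ to $\tilde\Omega$ by $\tilde f(wx)=\epsilon(w)f(x)$, and put $Jf=\eta_j\tilde f$. By \eqref{eq:folner}, $J$ is an isometry, and $J^*g=\sum_w\epsilon(w)(\eta_jg)\circ w|_\Omega$ is bounded from $H^1(\tilde\Omega)$ to $H^1(\Omega)$.

We check the remaining mapping properties. In the Neumann case, $\tilde f$ is the composition of $f$ with the Lipschitz folding map onto $\overline\cC$. For a small ball $B$ centred in $\tilde\Omega\cap\overline\cC$, the set $B\cap\Omega$ is convex, so Lipschitz functions are dense in $H^1(B\cap\Omega)$. Hence $f\in H^1(\Omega)$ implies $\tilde f\in H^1_{\rm loc}(\tilde\Omega)$, and $Jf\in H^1(\tilde\Omega)$ by \eqref{eq:folner}.

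In the Dirichlet case, $J$ maps $C_c^\infty(\Omega)$ to Lipschitz functions with compact support in $\tilde\Omega$, boundedly in the $H^1$ norms. For $g\in C_c^\infty(\tilde\Omega)$, the sum defining $J^*g$ is odd across each mirror. On $\overline\cC$ it is Lipschitz and supported in a compact subset of $\tilde\Omega$. It therefore vanishes on $\partial\Omega$ and belongs to $H_0^1(\Omega)$. Both mapping properties follow by density.

Changing variables on each chamber and using the invariance, we find
\[
 \fh_{\tilde\Omega}[Jf,g]-\fh_\Omega[f,J^*g]=\int_{\tilde\Omega}A\nabla\eta_j\cdot(\tilde f\nabla\bar g-\bar g\nabla\tilde f).
\]
So Lemma~\ref{lem:abstract} applies with $\fn(f)=Cj^{-1}\|f\|_{H^1(\Omega)}$. Finally,
\[
 \|Jf\|_{\tilde\omega}^2=\int_\Omega|f(x)|^2\sum_{w\colon wx\in\tilde\omega}\eta_j(wx)^2\,dx\le\|f\|_\omega^2 .
\]
For finite $W$ we have $\eta_j^2=1/|W|$, and the right-hand side improves by the factor $m/|W|$. Since $\ee^{-tH_\Omega}u_0$ belongs to $L^2(0,T;H^1(\Omega))$, letting $j\to\infty$ proves \eqref{eq:obs} with the asserted constants.
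\end{proof}

\appendix
\section{An interior Carleman estimate}\label{sec:app}

The following is H\"ormander's classical estimate, see for instance \cite{LRL12}. We keep the antisymmetric part of the operator on the left and measure the right-hand side in $H^{-1}$. All norms are taken over $\RR^n$.

\begin{lemma}\label{lem:app}
Assume \eqref{eq:H}, and consider the data of Proposition~\ref{prop:carleman}. Let $b=(A\nabla\Phi)(h\,\cdot)$ and $X=2b\cdot\nabla-\ii\im z$. If $\eps$ and $h$ are small, then all $v\in H^1(\RR^n)$ supported in $h^{-1}F$ satisfy
\[
 h^{1/2}\|v\|+\|Xv\|\le C\|Pv\|_{H^{-1}} .
\]
The constant and the smallness conditions depend only on $F$, $\Phi$, and $z$.
\end{lemma}

\begin{proof}
Write $A$ and $\xi$ for the rescaled data. Then
\[
 P=S+X+\nabla\cdot b,\qquad S=-\nabla\cdot A\nabla-b\cdot\xi-\re z,
\]
where the function $\nabla\cdot b$ is $O(h)$. Let $F'$ be a compact neighbourhood of $F$ on which \eqref{eq:H} holds. For $v\in H^2$ supported in $h^{-1}F'$, integration by parts gives, with summation over repeated indices,
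\begin{multline*}
 \re\langle Sv,Xv\rangle=\int2\re\bigl(A_{jk}\,\partial_kb_l\,\partial_jv\,\partial_l\bar v\bigr)-\nabla\cdot(A_{jk}b)\,\partial_jv\,\partial_k\bar v\\
 +\nabla\cdot\bigl((b\cdot\xi+\re z)b\bigr)|v|^2 .
\end{multline*}
Consider $\mathfrak q(v)=M(\|Sv\|^2+\|Xv\|^2)+h^{-1}\re\langle Sv,Xv\rangle$. For $A=I$, and in the variable $hx$, this is a semiclassical form with smooth coefficients and principal symbol
\[
 M|\varsigma|^2+2\Phi''(\zeta,\zeta)+2\Phi''(\xi,\xi)-\Delta\Phi\,\re\varsigma,\qquad\varsigma=(\zeta+\ii\xi)^2-z .
\]
By \eqref{eq:H}, for large $M$ this symbol is at least $3c(1+|\zeta|^2)^2$ on $F'$, with $c>0$. G\aa rding's inequality gives $\mathfrak q(v)\ge2c\|v\|_{H^2}^2$ for small $h$.

By the formula above, passing from $I$ to $A$ changes $\mathfrak q(v)$ by at most $C_M\eps\|v\|_{H^2}^2$. So $\mathfrak q(v)\ge c\|v\|^2$ for small $\eps$. If $4Mh\le1$, then
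\[
 \|Sv+Xv\|^2\ge\tfrac12\|Xv\|^2+2h\,\mathfrak q(v).
\]
Absorbing the term $\nabla\cdot b$, we obtain $h^{1/2}\|v\|+\|Xv\|\le C\|Pv\|$.

Now let $v\in H^1$ be supported in $h^{-1}F$. Fix $a$ such that $P+a$ is uniformly coercive on $H^1$, and put $v_1=(P+a)^{-1}Pv$. Then $\|v_1\|_{H^1}\le C\|Pv\|_{H^{-1}}$. Let $\chi=\chi_0(h\,\cdot)$, where $\chi_0$ is smooth, supported in $F'$, and equal to $1$ near $F$. The function $v_2=v-\chi v_1$ satisfies
\[
 Pv_2=a\chi v_1-[P,\chi]v_1,
\]
so $\|Pv_2\|\le C\|v_1\|_{H^1}$. By elliptic regularity $v_2\in H^2$, and the estimate just proved applies to it. Since $v=v_2+\chi v_1$, the lemma follows.
\end{proof}

\end{document}
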